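# Limits of Shape Learning in Robust Optimization: When Unions and Intersections Cannot Beat One Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based robust optimization assembles uncertainty sets from ellipsoids and polytopes, in order to trace a high probability region more tightly than one ellipsoid can. We show that this can fail even for a known log-concave distribution. Consider unions of $J$ sets in $\mathbb R^m$, each cut out by $K$ linear or convex quadratic inequalities, and measure size by the $m$-th root of volume. Fix a tolerance level of at most $1/2$. We construct log-concave distributions for which no such prediction set is asymptotically smaller than one ellipsoid when $\log(2J)\log(2mK)=o(m)$. Yet the minimum-volume set is smaller by a constant factor and has a semidefinite robust counterpart. The threshold is optimal for polytopes, and optimal up to a factor $\log m$ for unions of ellipsoids. For an $r\times r$ Wishart matrix with $r+1$ degrees of freedom, the limiting factor is exactly $e^{1/4}$ when the same product is $o(\sqrt m)$. Without log-concavity the factor can exceed any given constant, and it also appears in the safety margins of most decisions. The bounds do not cover sets described through auxiliary variables.

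## 1. Introduction

Let $\xi\in\mathbb R^m$ have distribution $P$. If a set $\mathcal U$ has content $P(\mathcal U)\ge1-\epsilon$, then the robust constraint
$$\xi'x\le b\quad\forall\,\xi\in\mathcal U\tag{1}$$
implies the chance constraint $P(\xi'x\le b)\ge1-\epsilon$. Hong, Huang and Lam (2021) turn this fact into a two-phase procedure for robust optimization (RO). Phase 1 learns a shape, and Phase 2 calibrates its size with a number of observations that does not depend on the dimension.

Phase 2 secures feasibility for any shape, so the quality of the set depends on Phase 1. The first criterion of Hong et al. is small volume, and the ideal set is a high probability region (HPR), that is, an upper level set of the density. To approach an HPR while keeping (1) tractable, they propose ellipsoids, polytopes, and unions or intersections of these. Examples are clustered ellipsoids, balls around data points, and histogram boxes.

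We ask how much such combinations can achieve. Sometimes they suffice: for the uniform distribution on a cube, $2m$ inequalities describe an optimal set. Our main contribution is to show that for other log-concave distributions they give no first-order gain over one ellipsoid, even with nearly exponentially many pieces. The obstruction is geometric, so more data or a better fitting algorithm cannot remove it.

Call a union of $J$ sets, each defined by $K$ linear or convex quadratic inequalities, a $(J,K)$-shape, and put $\chi=\log(2J)\log(2mK)$. We prove one general bound and apply it in three cases, with $\epsilon\le1/2$ fixed and $m\to\infty$.

| Distribution | No gain over one ellipsoid if | Factor gained in $\mathrm{vol}^{1/m}$ by a convex set with a semidefinite counterpart |
|---|---|---|
| Wishart, log-concave (Theorem 2) | $\chi=o(\sqrt m)$ | $e^{1/4}\approx1.28$ |
| Sheared Gaussian, log-concave (Theorem 3) | $\chi=o(m)$ | an absolute constant above 1 |
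| Quadratic factor model (Theorem 4) | $\chi=o(m)$ | any prescribed constant |

In the first two rows, the range is optimal for polytopes.

Work on learning prediction sets largely takes the class of shapes as given. Scott and Nowak (2006) bound the error relative to the best set in a class. Gao et al. (2025a, 2025b) give high-dimensional algorithms that compete in $\mathrm{vol}^{1/m}$ with balls, unions of balls and ellipsoids. Johnstone and Cox (2021) and Chen et al. (2026) calibrate ellipsoids and polyhedra for RO. Our results concern the approximation error of these classes.

Classical lower bounds for polytopes concern inscribed or circumscribed approximations (Bárány and Füredi 1988, Carl and Pajor 1988). Their standard hard instance, the ball, costs one inequality in our setting. Aubrun and Szarek (2017) and Fawzi (2021) treat positive semidefinite matrices, and the latter allows auxiliary variables. They also rely on set inclusions, whereas a prediction set may omit every extreme point of the support. De et al. (2024) allow errors of small Gaussian measure and prove lower bounds of the form $2^{\Omega(\sqrt m)}$ for intersections of half-spaces. We know of no earlier bound of exponential order that allows curved pieces, unions and omitted mass and still gives a constant loss in $\mathrm{vol}^{1/m}$ for a log-concave distribution.

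Our proof shows that the shapes cannot separate $P$ from a Gaussian distribution. It is thus related to invariance principles for polytopes (Harsha et al. 2012, Chernozhukov et al. 2017, Fang and Koike 2021). Those results give additive errors in probability and involve higher powers of $\log K$. We need linear dependence on $\log K$, and we must treat pieces whose probability is only of order $1/J$. The new step is to approximate the distance to such a piece by a small family of quadratics. It uses the link between active constraints and the divergence of a projection (Meyer and Woodroofe 2000). We then apply the interpolation of Chatterjee (2005), in the form developed for Gaussian functionals by Nourdin et al. (2014).

Section 2 states the general bound, Section 3 proves it, and Section 4 treats the three cases. The Appendix contains a random matrix construction.

## 2. Framework and Basic Lower Bound

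We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\mathbb B$ for the unit ball. The vector $G$ is standard Gaussian in $\mathbb R^m$ and independent of everything else. The tolerance $\epsilon\in(0,1/2]$ is fixed.

### 2.1. Composite Shapes

A *$(J,K)$-shape* is a set
$$\mathcal U=\bigcup_{j=1}^J\bigcap_{i=1}^K\{\xi:q_{ji}(\xi)\le0\},$$
where each $q_{ji}$ is a convex polynomial of degree at most two. Each of the $J$ intersections is a *piece*. The class is affinely invariant. It includes the unions and intersections of Hong et al. (2021), with polytopes counted by their facets, and also their constraint-wise and dimension-reduced ellipsoids. We replace any identically zero $q_{ji}$ by $-1$. All inequalities of a piece are then strict at its interior points.

Put $\mathrm{vr}(\mathcal U)=\mathrm{vol}(\mathcal U)^{1/m}$, which scales linearly under dilation, and define
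$$\Gamma(J,K)=\frac{\inf\{\mathrm{vr}(\mathcal U):\mathcal U\text{ is a }(J,K)\text{-shape},\ P(\mathcal U)\ge1-\epsilon\}}{\inf\{\mathrm{vr}(\mathcal S):\mathcal S\text{ is Borel},\ P(\mathcal S)\ge1-\epsilon\}}.$$
We also write $h_{\mathcal U}(x)=\sup_{\xi\in\mathcal U}\xi'x$. When $\xi$ has mean zero, this is the safety margin that (1) imposes on $x$.

### 2.2. The Basic Bound

Our distributions come from quadratic functions of a Gaussian vector.

**Assumption 1.** *Let $\kappa\ge1$ and $1\le\ell\le m$. There are a standard Gaussian vector $g$ and a random vector $X\in\mathbb R^m$ with*
$$u'X=d_u'g+g'A_ug-\operatorname{tr}A_u\qquad(u\in\mathbb R^m),$$
*where the vector $d_u$ and the symmetric matrix $A_u$ are linear in $u$, such that:*

*(a) $X$ has identity covariance, $\|A_u\|\le|u|/\sqrt\ell$ for all $u$, and $\mathbb E\sup_{|u|=1}|A_ug|\le\kappa$.*

*(b) $P(\mathcal S)\le2\,\mathbb P(X\in\mathcal S)$ for all Borel sets $\mathcal S$.*

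*(c) $P$ is a mixture of log-concave distributions whose covariances are $\succeq\kappa^{-2}I$.*

Condition (b) allows us to truncate $X$. In Sections 2 and 3, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences.

**Theorem 1 (Basic lower bound).** *Suppose Assumption 1 holds, $0<\gamma\le1/4$, and $\chi\le c\gamma^5\ell$. Then every $(J,K)$-shape with $P(\mathcal U)\ge1/2$ satisfies*
$$\mathbb E\operatorname{dist}^2\big((1-2\gamma)G,\mathcal U\big)\le C\log(2J)\qquad\text{and}\qquad\mathrm{vr}(\mathcal U)\ge(1-C\gamma)\sqrt{2\pi e}.$$

The constant $\sqrt{2\pi e}$ is the limit of $\mathrm{vr}(\sqrt m\,\mathbb B)$, which gives the following consequence.

**Corollary 1 (No gain over one ellipsoid).** *Consider a sequence of distributions satisfying Assumption 1 with fixed $\kappa$, and let $\chi=o(\ell)$.*

1. *The infimum of $\mathrm{vr}$ over $(J,K)$-shapes of content at least $1-\epsilon$ tends to $\sqrt{2\pi e}$. A single ball attains this limit.*
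2. *Any sequence of such shapes has $h_{\mathcal U}(x)\ge(1-o(1))\sqrt m$ for a fraction $1-o(1)$ of the unit vectors $x$.*

## 3. Proving the Lower Bound

Some piece has probability at least $1/(2J)$, so $X$ is usually close to it. We show that a slightly shrunken Gaussian vector is also close to it, and then convert closeness into volume.

### 3.1. A Gaussian Comparison

**Lemma 1.** *Suppose Assumption 1(a) holds and $2\le q\le\ell$. Every 1-Lipschitz function $f$ satisfies*
$$\|f(X)-\mathbb Ef(X)\|_q\le C\sqrt q.\tag{2}$$
*There is also a random matrix $\tau$ such that*
$$\mathbb E[X'\nabla\Psi(X)]=\mathbb E\langle\tau,\nabla^2\Psi(X)\rangle\tag{3}$$
*for every smooth $\Psi$ whose first two derivatives grow polynomially. It satisfies $\|\tau\|\le W^2$ for a random variable $W$ with $\|W\|_q\le C$. For every subspace $V$ of dimension $k$ and every $0<\gamma\le1$,*
$$\mathbb P\big(u'\tau u<(1-\gamma)|u|^2\text{ for some }u\in V\big)\le C\,9^ke^{-c\gamma^2\ell}.\tag{4}$$

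*Proof of Lemma 1.* Put $W=1+2\sup_{|u|=1}|A_ug|$. This is a $2\ell^{-1/2}$-Lipschitz function of $g$, so $\|W\|_q\le C$. Since $|d_u|^2+2\operatorname{tr}A_u^2=|u|^2$, the gradient of $f(X)$ with respect to $g$ has norm at most $W$. The Gaussian inequality $\|\phi-\mathbb E\phi\|_q\le C\sqrt q\,\big\||\nabla\phi|\big\|_q$ (Pisier 1986) now gives (2).

Define $\tau$ by $u'\tau w=(d_u+A_ug)'(d_w+2A_wg)$. Then $\|\tau\|\le W^2$, and Gaussian integration by parts gives (3). For a unit vector $u$,
$$u'\tau u-1=3(A_ud_u)'g+2(g'A_u^2g-\operatorname{tr}A_u^2).$$
Each of $|A_ud_u|^2$, $\|A_u^2\|$ and $\operatorname{tr}A_u^4$ is at most $1/\ell$. Bernstein's inequality therefore gives $\mathbb P(|u'\tau u-1|>\gamma/2)\le Ce^{-c\gamma^2\ell}$. The unit sphere of $V$ has a $1/4$-net of at most $9^k$ points. The maximal absolute value of a quadratic form on the sphere is at most twice that on the net. This proves (4). ∎

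Call a quadratic $p(x)=\frac12x'Qx+a'x+p(0)$ *$T$-bounded* if
$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q\le10T,\qquad|a|^2\le2T.$$

**Lemma 2 (Comparison of maxima).** *Suppose Assumption 1(a) holds. Let $p_1,\ldots,p_N$ be $T$-bounded, with $1\le T\le m$. Let $\gamma,\theta\in(0,1]$, and suppose $L:=\max\{2,\log(mN)\}\le c\theta^2\gamma^2\ell$. Then, for $0\le\sigma\le1-\gamma$,*
$$\mathbb E\max_ip_i(\sigma G)\le\mathbb E\max_ip_i(X)+C\theta T+2.$$

*Proof of Lemma 2.* We first remove the small eigenvalues. Write $Q_i=Q_i^++Q_i^-$, where $Q_i^-$ carries the eigenvalues not exceeding $\theta^2T/L$. Then $Q_i^+$ has rank at most $10L/\theta^2$. Put
$$\bar p_i(x)=\tfrac12x'Q_i^+x+a_i'x+p_i(0)+\tfrac12\operatorname{tr}Q_i^-.$$
The variable $f=|(Q_i^-)^{1/2}X|$ has $\mathbb Ef^2=\operatorname{tr}Q_i^-\le10T$. By (2), $\|f-\mathbb Ef\|_{2L}\le C\theta\sqrt T$. Expanding the square gives $\|f^2-\mathbb Ef^2\|_L\le C\theta T$. Since $N^{1/L}\le e$,
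$$\mathbb E\max_i|X'Q_i^-X-\operatorname{tr}Q_i^-|\le C\theta T.$$
The same bound holds for $G$. As $\sigma\le1$, it remains to prove
$$\mathbb E\max_i\bar p_i(\sigma G)\le\mathbb E\max_i\bar p_i(X)+2.\tag{5}$$

Let $\Psi=L^{-1}\log\sum_ie^{L\bar p_i}$, so that $\max_i\bar p_i\le\Psi\le\max_i\bar p_i+1$. With probability weights $\pi_i\propto e^{L\bar p_i}$,
$$\nabla^2\Psi=\sum_i\pi_iQ_i^++\frac L2\sum_{i,j}\pi_i\pi_j(\nabla\bar p_i-\nabla\bar p_j)(\nabla\bar p_i-\nabla\bar p_j)'.$$
Let $V_i$ be spanned by $a_i$ and the range of $Q_i^+$. Every term above is positive semidefinite with range in one of the fixed subspaces $V_i+V_j$. These subspaces have dimension at most $22L/\theta^2$. Also, $\operatorname{tr}\nabla^2\Psi(x)\le Cm(m+|x|^2)$.

Let $\mathcal E$ be the event that $u'\tau u\ge(1-\gamma)|u|^2$ on all these subspaces. By (4) and the condition on $L$, we have $\mathbb P(\mathcal E^c)\le Ce^{-c_1\gamma^2\ell}$, where $c_1$ is half the constant $c$ in (4).

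For $X_t=\sqrt t\,X+\sigma\sqrt{1-t}\,G$, equation (3) and Gaussian integration by parts give
$$\frac d{dt}\mathbb E\Psi(X_t)=\frac12\mathbb E\langle\tau-\sigma^2I,\nabla^2\Psi(X_t)\rangle.$$
The integrand is nonnegative on $\mathcal E$. By Hölder's inequality and Lemma 1, the contribution of $\mathcal E^c$ is at least $-Cm^2e^{-c_1\gamma^2\ell/2}$. This is at least $-1$ when the constant $c$ in the hypothesis is small enough. Integrating over $t\in(0,1)$ proves (5). ∎

### 3.2. Reducing a Piece to Few Quadratics

A projection onto a piece may activate $m$ constraints, which gives too many active sets for Lemma 2. The next lemma shows that, after a small dilation, it suffices to use few constraints at a time.

**Lemma 3 (Sparse minorants).** *Let $\mathcal C=\bigcap_{i\le K}\{q_i\le0\}$ be a piece with $0$ in its interior, and let $D=\frac12\operatorname{dist}^2(\cdot,\mathcal C)$. Let $0<\gamma\le1/4$ and $\rho=1-2\gamma$. Suppose that $M:=\mathbb ED(\rho G)\ge10$ and $T:=M/\gamma\le m$. Then there are at most $(2mK)^{CT}$ quadratics $p_i\le D$, all $T$-bounded, such that*
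$$\mathbb E\max_ip_i\big((1+\gamma)\rho G\big)\ge M/8-1.$$

*Proof of Lemma 3.*

*Step 1: Truncating the conjugate.* The convex conjugate of $D$ is $D^*(v)=h_{\mathcal C}(v)+|v|^2/2$, which is at least $|v|^2/2$. Define
$$F(x)=\max\{v'x-D^*(v):D^*(v)\le T\}.$$
Then $0\le F\le D$. As the conjugate of a closed 1-strongly convex function, $F$ has a 1-Lipschitz gradient. The maximizer is $v=\nabla F(x)$, and
$$0\le v'x=F(x)+D^*(v)\le D(x)+T.\tag{6}$$

Take $x=\rho G$. Integration by parts gives $\rho^2\,\mathbb E\Delta F(x)\le M+T$, so $\mathbb E\Delta F(x)\le5T$. The variable $\operatorname{dist}(x,\mathcal C)$ has second moment $2M$ and variance at most one. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ the map $\nabla F$ is differentiable at $x$ and
$$\Delta F(x)\le20T,\qquad M/4\le D(x)\le4M.\tag{7}$$
Fix such an $x$.

Since $D^*(0)<T$, the problem defining $F(x)$ has a Lagrange multiplier $\mu\ge0$. With $t=1/(1+\mu)$, its optimality conditions read
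$$v=\nabla D(tx),\qquad D^*(v)\le T,\qquad t=1\ \text{ or }\ D^*(v)=T.\tag{8}$$
If $t<1$, then $t\,v'x=D(tx)+T\ge T$, while $v'x\le4M+T\le2T$ by (6). Thus $t\ge1/2$ in either case.

*Step 2: Counting active constraints.* Let $y$ be the projection of $tx$ onto $\mathcal C$, so that $v=tx-y$. The Karush–Kuhn–Tucker conditions and Carathéodory's theorem give
$$v=\sum_{i\in\mathcal I}\lambda_i\nabla q_i(y),\qquad\lambda_i>0,\quad q_i(y)=0\quad(i\in\mathcal I),$$
with linearly independent gradients. Let $V$ be their span and $s=|\mathcal I|$.

Suppose $s\ge1$. Every $w\in V$ near $v$ is normal to $\mathcal C$ at $y$. Hence $w=\nabla D(y+w)$ and $D^*(w)=y'w+|w|^2/2$. Since $D^*(v)>0$, the equation
$$y'w+|w|^2/2=D^*(v)$$
defines a sphere of positive radius in $V$. For $w$ on this sphere and near $v$, the point $(y+w)/t$ and the vector $w$ satisfy (8) with the same $t$. Therefore $\nabla F((y+w)/t)=w$.

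Differentiating along the sphere shows that $\nabla^2F(x)$ has the eigenvalue $t$ with multiplicity at least $s-1$. Since $F$ is convex, (7) gives $s\le40T+1\le41T$.

*Step 3: Forming a quadratic.* For $\lambda\in\mathbb R_+^K$, put
$$p_\lambda(w)=\min_z\Big\{\tfrac12|w-z|^2+\sum_i\lambda_iq_i(z)\Big\}\le D(w).$$
Writing $\sum_i\lambda_iq_i(z)=\frac12z'Hz+e'z+f$, we obtain
$$p_\lambda(w)=\tfrac12|w|^2+f-\tfrac12(w-e)'(I+H)^{-1}(w-e).\tag{9}$$
Its Hessian lies between $0$ and $I$.

For the multipliers of Step 2, $p_\lambda$ has value $D(tx)$ and gradient $v$ at $tx$. By convexity, $p_\lambda(w)\ge v'w-D^*(v)$ for all $w$. Thus $p_\lambda(0)\ge-T$, and
$$p_\lambda((1+\gamma)x)\ge F(x)+\gamma v'x\ge M/4.\tag{10}$$
For the last inequality, note that $F(x)=D(x)$ if $t=1$, and that $\gamma v'x\ge\gamma T=M$ otherwise.

Let $\mathcal P$ be the family of all $p_\lambda$ with at most $41T$ nonzero multipliers and $p_\lambda(0)\ge-T$. It does not depend on $x$, and it contains the zero function. By (10),
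$$\mathbb E\sup_{p\in\mathcal P}p((1+\gamma)\rho G)\ge M/8.$$
Every $p\in\mathcal P$ is $T$-bounded. Indeed, $\mathbb Ep(\rho G)\le M$ gives $\operatorname{tr}Q\le8(M+T)\le10T$. Also, $|a|^2-T\le p(a)\le D(a)\le|a|^2/2$.

*Step 4: Discretizing.* Each $p\in\mathcal P$ has at most $3m^2$ coefficients, all in $[-2m,2m]$. Fix a support of size $s$ for $\lambda$. By (9), each coefficient is a polynomial in $\lambda$ of degree at most $m+1$, divided by $\det(I+H)>0$.

Compare every coefficient with every point of a grid of mesh $1/(4m^2)$ in $[-2m,2m]$. The outcomes are determined by the signs of at most $Cm^5$ polynomials of degree at most $m+1$. We use the Milnor–Thom–Warren bound: $n$ polynomials of degree at most $d$ in $s$ variables have at most $(Cdn)^s$ sign patterns (Matoušek 2002, Section 6.2).

There are at most $(K+1)^{41T}$ supports. Keep one member of $\mathcal P$ for each support and sign pattern that occurs. This leaves at most $(2mK)^{CT}$ quadratics. Each member of $\mathcal P$ differs from a retained one at $w$ by at most $(1+\sum_j|w_j|)^2/(4m^2)$. At $w=(1+\gamma)\rho G$, this error has mean at most one. ∎

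### 3.3. From Distance to Volume

A piece can be very thin in some directions, so closeness to it does not immediately bound its volume. We use two facts about log-concave distributions.

- The $L^2$ norm of a linear function is at most an absolute constant times its $L^1$ norm (Borell's lemma; see Brazitikos et al. 2014).
- A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C_*^k/\sqrt{\det\Sigma}$, for an absolute constant $C_*$. This is the slicing theorem (Klartag and Lehec 2025).

**Lemma 4 (Thickening a piece).** *Let $\mathcal C$ be a piece with $K$ inequalities. Suppose $P_0(\mathcal C)\ge\alpha>0$, where $P_0$ is log-concave with covariance $\succeq\kappa^{-2}I$. Then, for $R,\gamma>0$,*
$$\mathrm{vol}(\mathcal C+R\mathbb B)\le\frac4\alpha\exp\Big(\frac{CR^2\log(2K)}{\gamma^2}\Big)(1+\gamma)^m\,\mathrm{vol}(\mathcal C).$$

*Proof of Lemma 4.* The conditional distribution $\nu=P_0(\cdot\mid\mathcal C)$ is log-concave, and its mean is interior to $\mathcal C$. Translate this mean to zero, and let $\Sigma$ be the covariance of $\nu$. Scale the inequalities so that $q_i(x)=x'H_ix+e_i'x-1$.

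Integrating $q_i\le0$ gives $\operatorname{tr}(H_i\Sigma)\le1$. Under $\nu$, the function $e_i'x$ has mean zero and is at most one. Its $L^1$ norm is thus at most two, so $e_i'\Sigma e_i\le C$.

Put $\theta=1/(\sqrt{4\pi e}\,C_*\kappa)$. Let $s_1^2,\ldots,s_k^2$ be the eigenvalues of $\Sigma$ below $\theta^2$, and let $x_1,\ldots,x_k$ be the corresponding coordinates. If $k\ge1$, the event $\sum_{j\le k}x_j^2/s_j^2\le2k$ has $\nu$-probability at least $1/2$. It describes an ellipsoid in $\mathbb R^k$ of volume at most $(4\pi e)^{k/2}\prod_js_j$. The marginal density of $P_0$ on these coordinates is at most $(C_*\kappa)^k$. Hence
$$\prod_{j\le k}(\theta/s_j)\le2/\alpha.\tag{11}$$
This also holds if $k=0$.

Let $Z$ be centered Gaussian, with covariance obtained by capping the eigenvalues of $\Sigma$ at $\theta^2$. Then
$$\mathbb E\max_i\big(|H_i^{1/2}Z|+|e_i'Z|\big)\le C\sqrt{\log(2K)}.$$
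Put $\mathcal S=\mathcal C\cap(-\mathcal C)$ and $\sigma=c/\sqrt{\log(2K)}$. Markov's inequality gives $\mathbb P(\sigma Z\in\mathcal S)\ge1/2$. By (11), the density of $Z$ is at most $2/\alpha$ times that of $\theta G$. Thus $\mathbb P(\sigma\theta G\in\mathcal S)\ge\alpha/4$.

We finish with the packing argument behind the dual Sudakov inequality (Ledoux and Talagrand 1991). Let $\sigma_0=\gamma\sigma\theta/2$. Since $\mathcal S$ is symmetric, every $w\in R\mathbb B$ satisfies
$$\mathbb P\big(\sigma_0G\in w+\tfrac\gamma2\mathcal S\big)\ge\tfrac\alpha4e^{-R^2/(2\sigma_0^2)}.$$
A maximal disjoint family of these translates has at most $(4/\alpha)e^{R^2/(2\sigma_0^2)}$ members. The corresponding translates of $\gamma\mathcal S$ cover $R\mathbb B$. The lemma follows from $\mathcal C+\gamma\mathcal S\subseteq(1+\gamma)\mathcal C$. ∎

### 3.4. Completing the Argument

*Proof of Theorem 1.* Put $\rho=1-2\gamma$, and choose a piece $\mathcal C$ with $P(\mathcal C)\ge1/(2J)$. It has nonempty interior by Assumption 1(c), and $\mathbb P(X\in\mathcal C)\ge1/(4J)$ by Assumption 1(b).

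Apply (2) to $f=\operatorname{dist}(\cdot,\mathcal C)$ with $q=2\log(4J)$. Since $f$ vanishes on $\mathcal C$,
$$\mathbb Ef(X)\le(4J)^{1/q}\|f(X)-\mathbb Ef(X)\|_q\le C\sqrt{\log(2J)}.$$
By convexity, $f(0)\le\mathbb Ef(X)$. So $\mathcal C$ has an interior point $z$ with $|z|\le C\sqrt{\log(2J)}$. For $\mathcal C_0=\mathcal C-z$, another use of (2) gives
$$\tfrac12\mathbb E\operatorname{dist}^2(X,\mathcal C_0)\le M_0:=C_0\log(2J),$$
where $C_0$ is chosen so that $M_0\ge3$.

Put $M=64M_0$, and suppose that $\frac12\mathbb E\operatorname{dist}^2(\rho G,\mathcal C_0)>M$. The sets $\zeta\mathcal C_0$ increase to $\mathbb R^m$ as $\zeta\to\infty$. By continuity and dominated convergence, there is $\zeta>1$ such that $D=\frac12\operatorname{dist}^2(\cdot,\zeta\mathcal C_0)$ satisfies
$$\mathbb ED(\rho G)=M,\qquad\mathbb ED(X)\le M_0.$$

Apply Lemma 3 to $\zeta\mathcal C_0$. Then apply Lemma 2 with $\sigma=(1+\gamma)\rho\le1-\gamma$ and $\theta=c_2\gamma$, where $c_2$ is small enough that $C\theta T\le M/16$. Here $T=M/\gamma$ and $L\le C\chi/\gamma$. The hypothesis $\chi\le c\gamma^5\ell$ therefore ensures both $T\le m$ and the condition on $L$. We obtain
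$$M/8-1\le M_0+M/16+2.$$
This says $M_0\le1$, a contradiction. Translating back gives
$$\mathbb E\operatorname{dist}^2(\rho G,\mathcal C)\le C\log(2J),$$
which proves the first assertion.

By Markov's inequality, $\mathbb P(\rho G\in\mathcal C+R\mathbb B)\ge1/2$ with $R^2=C\log(2J)$. Also, $\mathbb P(|G|^2\ge m-\sqrt{8m})\ge3/4$. Bounding the Gaussian density on the intersection of these events gives
$$\mathrm{vol}(\mathcal C+R\mathbb B)\ge\tfrac14\rho^m(2\pi e)^{m/2}e^{-\sqrt{2m}}.$$
Some component of the mixture in Assumption 1(c) gives $\mathcal C$ probability at least $1/(2J)$. By Lemma 4,
$$\mathrm{vol}(\mathcal C+R\mathbb B)\le e^{C\chi/\gamma^2}(1+\gamma)^m\,\mathrm{vol}(\mathcal C).$$
The hypothesis implies $\chi/\gamma^2\le\gamma m$ and $m^{-1/2}\le\gamma$. Taking $m$-th roots proves the second assertion. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\gamma=(\chi/(c\ell))^{1/5}\to0$. By (2) and Assumption 1(b), a ball of radius $\sqrt m+O(1)$ has content at least $1-\epsilon$. This proves Part 1. Part 2 follows from
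$$h_{\mathcal U}(G/|G|)\ge\rho|G|-\operatorname{dist}(\rho G,\mathcal U)$$
and $\log(2J)=o(m)$. ∎

## 4. Examples

### 4.1. Case 1: A Wishart Matrix

Identify the symmetric $r\times r$ matrices, under the trace inner product, with $\mathbb R^m$ for $m=r(r+1)/2$. Let $\xi=YY'$, where $Y$ is an $r\times(r+1)$ standard Gaussian matrix. Up to scale, $\xi$ is a sample covariance matrix. Its density is $Z_r^{-1}e^{-\operatorname{tr}\xi/2}$ on the positive semidefinite cone (Muirhead 1982), so it is log-concave. The HPRs are
$$\mathcal S_s=\{\xi\succeq0:\operatorname{tr}\xi\le s\}.$$
With $\mathcal U=\mathcal S_s$, constraint (1) is equivalent to $sx\preceq bI$ and $b\ge0$.

**Theorem 2 (Exact loss for a Wishart matrix).** *For this distribution, $\Gamma(J,K)\to e^{1/4}$ whenever $\chi=o(\sqrt m)$. Conversely, for each $\eta>0$ there is $C_\eta$ such that $\limsup\Gamma(1,\lceil e^{C_\eta\sqrt m}\rceil)\le1+\eta$.*

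*Proof of Theorem 2.* Put $n=r+1$ and $X=(\xi-nI)/\sqrt{2n}$, which has identity covariance. Let $g$ list the entries of $Y$. Then $A_U$ is block diagonal with $n$ blocks $U/\sqrt{2n}$, and
$$\mathbb E\sup_{|U|=1}|A_Ug|\le\mathbb E\|Y\|/\sqrt{2n}\le\sqrt2.$$
For $r\ge4$, the law of $X$ thus satisfies Assumption 1 with $\ell=2n$ and $\kappa=2$. By Corollary 1, the numerator of $\Gamma$ for $\xi$ is $(1+o(1))\sqrt{2n}\sqrt{2\pi e}$.

The denominator is a standard computation, and the same constant appears for complex matrices in Szarek (2005). In our normalization of volume,
$$Z_r=2^m(2\pi)^{r(r-1)/4}\prod_{j=2}^{r+1}\big(\tfrac j2-1\big)!\,,$$
where factorials are defined through the gamma function. Stirling's formula gives $Z_r^{1/m}=(1+o(1))\sqrt{2n}\sqrt{2\pi}\,e^{-3/4}$. By homogeneity, $\mathrm{vol}(\mathcal S_s)=Z_r(s/2)^m/m!$. The trace of $\xi$ is chi-squared with $2m$ degrees of freedom, so the optimal $s$ is $(2+o(1))m$. The denominator is therefore $(1+o(1))\sqrt{2n}\sqrt{2\pi e}\,e^{-1/4}$.

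For the converse, take a $t$-net $\mathcal N$ of the unit sphere in $\mathbb R^r$, with $t\le1/4$ fixed and $|\mathcal N|\le(3/t)^r$. Consider the polytope
$$\{\xi:\ 0\le u'\xi u\le5r\ \ (u\in\mathcal N),\quad\operatorname{tr}\xi\le(1+t)r^2\}.$$
Its content tends to one, because $\|YY'\|/r\to4$ in probability. Its members satisfy $\|\xi\|\le10r$, and hence $\xi\succeq-20trI$. It therefore lies in a translate of $\mathcal S_{(1+21t)r^2}$. Take $t\le\eta/21$. ∎

The better set fits into the original procedure. For a positive semidefinite $\xi$, Phase 2 of Hong et al. (2021) can calibrate $\mathcal S_s$ with the score $\operatorname{tr}\xi$. At tolerance $0.05$ and confidence $0.95$, it takes $s$ to be the largest of 59 observed traces. In this example that value is $(2+o(1))m$ in probability. Thus 59 observations give an asymptotically optimal $\mathrm{vr}$, while every shape with $\chi=o(\sqrt m)$ loses about 28% or more, whatever data are used to fit it.

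### 4.2. Case 2: A Sheared Gaussian Vector

To reach $\ell$ of order $m$, we need a space of quadratic forms in which no form has a large eigenvalue. The following standard construction is proved in the Appendix.

**Lemma 5.** *There is an absolute constant $C_1\ge1$ with the following property. If $p\le k\le p^2/C_1$, there are symmetric traceless $p\times p$ matrices $B_1,\ldots,B_k$ with $2\operatorname{tr}(B_iB_j)=\mathbf 1\{i=j\}$, such that $B_u=\sum_iu_iB_i$ satisfies*
$$\|B_u\|\le C_1\sqrt k\,|u|/p\quad(u\in\mathbb R^k),\qquad\mathbb E_{u\sim N(0,I_k)}\|B_u\|\le C_1\sqrt{k/p}.$$

Write $\Phi(y)=(y'B_iy)_{i\le k}$. If $y$ is standard Gaussian, then $\Phi(y)$ has mean zero and identity covariance, and it is uncorrelated with $y$.

**Theorem 3 (Exponential lower bound under log-concavity).** *There are an absolute constant $\Gamma_0>1$ and log-concave distributions on $\mathbb R^m$, for all large even $m$, with the following properties.*

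1. *$\Gamma(J,K)\to\Gamma_0$ whenever $\chi=o(m)$.*
2. *For large $m$, the minimum-volume set of content $1-\epsilon$ is convex. Its robust counterpart is one linear matrix inequality of order $m+1$, with one additional nonnegative variable.*
3. *For each $\eta>0$ there is $C_\eta$ such that, with $N=\lceil e^{C_\eta m}\rceil$, both $\Gamma(1,N)$ and $\Gamma(N,1)$ are at most $1+\eta$ for large $m$.*

*Proof of Theorem 3.* Let $m=2p$, and apply Lemma 5 with $k=p$. For a small constant $\beta>0$, define the volume-preserving shear
$$S(y,w)=(y,\ w+\beta\Phi(y)).$$
If $(y,w)$ is standard Gaussian, then $S(y,w)$ has density proportional to $e^{-V}$, where
$$V(y,z)=\tfrac12|y|^2+\tfrac12|z-\beta\Phi(y)|^2.$$
Writing $\partial\Phi$ for the Jacobian of $\Phi$, we have
$$\nabla^2V=\begin{pmatrix}I+\beta^2(\partial\Phi)'\partial\Phi-2\beta B_{z-\beta\Phi(y)}&-\beta(\partial\Phi)'\\-\beta\,\partial\Phi&I\end{pmatrix}.$$
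On the ball $4\sqrt p\,\mathbb B$, Lemma 5 gives $|\Phi|\le16C_1\sqrt p$ and $\|\partial\Phi\|\le8C_1$. Hence $\|\nabla^2V-I\|=O(\beta)$ there, uniformly in $p$. Fix an absolute $\beta\le1/(32C_1)$ for which $\nabla^2V\succeq I/2$ on this ball. Let $P$ be the law of $S(y,w)$ conditioned on the ball. Then $P$ is log-concave.

The shear and its inverse move points of this ball by at most $\sqrt p/2$. So the conditioning event has probability tending to one, and the optimal set is
$$\mathcal S=\{V\le R^2/2\}=S(R\mathbb B),\qquad R=(1+o(1))\sqrt m.$$
It lies between $\frac12\sqrt p\,\mathbb B$ and $2\sqrt p\,\mathbb B$, and it is convex because $V$ is convex there. This is an instance of the convexity principle of Polyak (2001). Since $S$ preserves volume, $\mathrm{vr}(\mathcal S)\to\sqrt{2\pi e}$.

For Part 1, divide the last $p$ coordinates by $\sqrt{1+\beta^2}$. The rescaled vector $S(y,w)$ has identity covariance, and
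$$\|A_u\|\le\beta C_1|u|/\sqrt p\le|u|/\sqrt m.$$
Thus Assumption 1(a) holds with $\ell=m$ and $\kappa=2$, and (b) holds for large $m$. By (2), its unit linear forms have uniformly bounded fourth moments. Conditioning therefore changes its covariance by $o(1)$ in operator norm, which gives (c). Applying Corollary 1 and undoing the scaling proves Part 1 with $\Gamma_0=(1+\beta^2)^{1/4}$.

For Part 2, write $x=(x_1,x_2)$. Constraint (1) requires
$$x_1'y+x_2'w+\beta\,y'B_{x_2}y\le b\quad\text{whenever }|y|^2+|w|^2\le R^2.$$
By the S-lemma (Ben-Tal et al. 2009), this is equivalent to the existence of $\mu\ge0$ with
$$\begin{pmatrix}\mu I-\beta B_{x_2}&0&-x_1/2\\0&\mu I&-x_2/2\\-x_1'/2&-x_2'/2&b-\mu R^2\end{pmatrix}\succeq0.$$

For Part 3, take $\eta\le1$. The supporting half-spaces of $\mathcal S$ with normals in an $\eta/12$-net of the sphere define a polytope between $\mathcal S$ and $(1+\eta)\mathcal S$. The balls of radius $\eta\sqrt p/2$ around a net of $\mathcal S$ at that scale have a union between the same two sets. Both nets can be chosen with at most $(C/\eta)^m$ points. ∎

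In particular, no intersection of $e^{o(m)}$ ellipsoids and half-spaces improves on one ellipsoid to first order. Neither does a union of $e^{o(m/\log m)}$ ellipsoids, boxes, or polytopes with polynomially many facets.

### 4.3. Case 3: A Quadratic Factor Model

The constant $\Gamma_0$ is close to one, and small volume does not by itself imply small safety margins. Without log-concavity we obtain a large loss in both measures.

**Theorem 4 (Arbitrarily large loss).** *Fix $\Lambda>1$. For infinitely many $m$ there are a distribution $P$ with mean zero and identity covariance, and a convex set $\mathcal S$, with the following properties. The content $P(\mathcal S)$ tends to one, and $\mathcal S$ has a semidefinite robust counterpart of polynomial size. Every sequence of $(J,K)$-shapes with $\chi=o(m)$ and content at least $1-\epsilon$ satisfies*
$$\mathrm{vr}(\mathcal U)\ge\Lambda\,\mathrm{vr}(\mathcal S)$$
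*for large $m$, and $h_{\mathcal U}(x)\ge\Lambda h_{\mathcal S}(x)$ for a fraction $1-o(1)$ of the unit vectors $x$.*

*Proof of Theorem 4.* Fix an integer $\omega\ge2$, let $m=\omega p$, and apply Lemma 5 with $k=m$. Let $P$ be the law of
$$X=\sqrt{1-1/\omega}\ \Phi(y)+w/\sqrt\omega,$$
where $y\in\mathbb R^p$ and $w\in\mathbb R^m$ are independent standard Gaussian vectors. This is a mixture of Gaussian distributions with covariance $I/\omega$. Assumption 1 holds with $\ell=m/(C_1\omega)^2$ and $\kappa=C_1\sqrt\omega$.

Define
$$\mathcal S=\Big\{\sqrt{1-1/\omega}\,\big(\operatorname{tr}(B_iY)\big)_{i\le m}+w/\sqrt\omega:\ Y\succeq0,\ \operatorname{tr}Y\le2p,\ |w|^2\le2m\Big\}.$$
Taking $Y=yy'$ shows that $P(\mathcal S)\to1$. Since $B_x$ is traceless,
$$h_{\mathcal S}(x)=2p\sqrt{1-1/\omega}\ \lambda_{\max}(B_x)+\sqrt{2p}\,|x|,$$
which gives the semidefinite counterpart.

By Lemma 5, the mean of $h_{\mathcal S}$ on the unit sphere is at most $(4C_1+2)\sqrt{m/\omega}$. Urysohn's inequality bounds $\mathrm{vol}(\mathcal S)$ by the volume of the ball with this radius. The function $h_{\mathcal S}$ is $O(\sqrt m)$-Lipschitz, so its standard deviation on the sphere is $O(1)$. Both claims follow from Corollary 1 once $\sqrt\omega>2\Lambda(4C_1+2)$. ∎

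For $b>0$, the feasible region of (1) built from $\mathcal S$ thus extends at least $\Lambda$ times as far along most rays as the region built from any such shape.

### 4.4. Summary on the Examples

In all three cases, adding pieces gives no first-order gain over the stated range, while a convex set with a small semidefinite counterpart does. The volume bounds also apply to the convex hull of a shape, which is what (1) depends on.

The results have three limitations. They concern the inequalities of a shape in the space of $\xi$, so they do not exclude small linear or second-order cone descriptions with auxiliary variables. They bound volume and typical safety margins, and not the optimal value for one objective known in advance, which the reconstruction step of Hong et al. (2021) targets directly. Finally, we do not know whether the product in $\chi$ can be replaced by the sum $\log J+\log K$.

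## Appendix. Proof of Lemma 5

Let $Z_1,\ldots,Z_k$ be independent standard Gaussian elements of the space of symmetric traceless $p\times p$ matrices, which has dimension $p(p+1)/2-1$. Put $Z_u=\sum_iu_iZ_i$. For unit vectors $u$ and $y$, the variable $y'Z_uy$ is centered Gaussian with variance at most one. Taking $1/4$-nets gives
$$\mathbb E\sup_{|u|=1}\|Z_u\|\le C\sqrt{k+p},\qquad\mathbb E\|Z_u\|\le C\sqrt p\,|u|,$$
with $C$ absolute. Let $\zeta\sim N(0,I_k)$ be independent of the $Z_i$. By Markov's inequality, with probability at least $0.8$,
$$\sup_{|u|=1}\|Z_u\|\le C\sqrt k,\qquad\mathbb E_\zeta\|Z_\zeta\|\le C\sqrt{kp}.$$

The smallest singular value of an $n\times k$ standard Gaussian matrix is at least $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001). If $C_1$ is large, the Gram matrix $H=(\operatorname{tr}Z_iZ_j)_{i,j}$ therefore satisfies $H\succeq p^2I/4$ with probability at least $0.9$.

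Fix a realization with all three properties. Put $O=(2H)^{-1/2}$ and $B_u=Z_{Ou}$. These matrices have the required inner products, and $\|O\|\le\sqrt2/p$ gives the first bound. The vector $\|O\|\zeta$ is distributed as $O\zeta$ plus an independent centered Gaussian vector. Jensen's inequality then gives $\mathbb E_\zeta\|Z_{O\zeta}\|\le\|O\|\,\mathbb E_\zeta\|Z_\zeta\|$, which proves the second bound. ∎
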